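# A Note on Inversion and Rates of Convergence in Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

Van de Geer (1986) derived tail bounds for the least squares estimator from the entropy of balls around the true regression function. A short, self-contained proof of both of her theorems is given, with the same hypotheses and conclusions. The class of regression functions is inverted in a sphere around the true function. After this, the usual decomposition into shells is not needed, and both theorems follow from a single union bound.

*Mathematics Subject Classification:* 62G08, 62G20, 62J02, 60E15.
*Keywords & Phrases:* least squares, local entropy, inversion.

## 1. Introduction

The error of a least squares estimator is governed by how many essentially different regression functions lie near the true one. VAN DE GEER (1986) made this precise in two theorems, one for finite-dimensional and one for infinite-dimensional models. The purpose of this note is to prove them more simply.

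The observations are

$$y_i=g_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $g_0$ belongs to a given class $\mathcal G$, and the errors are i.i.d., centred and square integrable. Let $\hat g_n$ be any minimizer of $\sum_i(y_i-g(x_i))^2$ over $\mathcal G$. Put

$$(f,g)_n=\frac1n\sum_{i=1}^n f(x_i)g(x_i),\qquad \|g\|_n^2=(g,g)_n .$$

We identify a function with its vector of values at $x_1,\dots,x_n$, so this notation also applies to $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. Expanding $\|y-\hat g_n\|_n^2\le\|y-g_0\|_n^2$ gives the familiar inequality

$$\|\hat g_n-g_0\|_n^2\le 2(\epsilon,\hat g_n-g_0)_n. \tag{1.1}$$

Denote by $N_n(\delta,\rho)$ the least number of open $\|\cdot\|_n$-balls of radius $\delta$, with arbitrary centres, that cover $\{g\in\mathcal G:\|g-g_0\|_n\le\rho\}$. The errors will enter through the function

$$\psi(a)=\sup\Big\{\mathbb P\Big(\sum_{i=1}^n b_i\epsilon_i>a\Big):\ n\ge1,\ \sum_{i=1}^n b_i^2\le1\Big\},\qquad a>0.$$

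By its definition,

$$\mathbb P\big((\epsilon,h)_n>a\big)\le\psi(\sqrt n\,a/s)\qquad\text{if }\|h\|_n\le s. \tag{1.2}$$

We treat the $x_i$ as fixed. A random design that is independent of the errors and satisfies the entropy conditions is covered by conditioning, because our constants depend only on the error distribution and on the constants in the hypotheses.

The standard route from (1.1) to a rate has two layers. One first cuts $\mathcal G$ into shells on which $\|g-g_0\|_n$ is nearly constant. This is the *peeling device*, which goes back to ALEXANDER (1985). One then applies a chaining bound in each shell, and sums over the shells. See VAN DE GEER (1986, 2000) and VAN DER VAART AND WELLNER (1996), and also XU AND ZEEVI (2020) for a more recent form of peeling.

There are two well-known ways around peeling, but neither applies as it stands to the theorems below. For star-shaped classes one can rescale to a single sphere (BARTLETT, BOUSQUET AND MENDELSON (2005), WAINWRIGHT (2019, Chapter 13)). However, passing to the star-shaped hull can destroy the entropy conditions, as we show at the end of Section 2. The offset chaining bound of LIANG, RAKHLIN AND SRIDHARAN (2015) uses covering numbers of the entire class, and these are infinite already for a linear model.

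Our starting point is to read (1.1), with $g_0=0$, as

$$\big(\epsilon,\ \hat g_n/\|\hat g_n\|_n^2\big)_n\ge\tfrac12 .$$

The map $g\mapsto g/\|g\|_n^2$ is inversion in the unit sphere. It is Lipschitz away from the origin, and it sends all remote functions close to the origin, where a single point approximates them. One sequence of covering sets therefore serves for the whole class.

Ratios of this kind have long been used (WU (1981), MASSART (2007)), and the distance formula for inversion is classical. The step I have not found in earlier work is to use that formula to cover the set of ratios directly. The first-crossing step that follows it is the chaining idea of Kolmogorov and DUDLEY (1967) in contrapositive form. Lemmas 2.2 and 2.4 and their proofs are standard, and are included so that no outside result is needed.

## 2. Main results

The following lemma holds for every class $\mathcal G$ containing $g_0$.

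**LEMMA 2.1:** *Let $1<\tau<2$ and $c=(2-\tau)/(4\tau)$. For all $\delta>0$ and $L\ge2$,*

$$\mathbb P(\|\hat g_n-g_0\|_n\ge L\delta)\le\sum_{k=1}^\infty N_n(2^{-k}\delta,\,2^kL\delta)\ \psi(c\,\tau^kL\sqrt n\,\delta). \tag{2.1}$$

**PROOF:** Translate so that $g_0=0$. Put $\rho=L\delta$ and $\mathcal F=\{g\in\mathcal G:\|g\|_n\ge\rho\}$, and for $g\in\mathcal F$ let $g^*=\rho g/\|g\|_n^2$. Expanding the squares shows that, for $f,g\in\mathcal F$,

$$\|g^*\|_n=\frac{\rho}{\|g\|_n},\qquad \|f^*-g^*\|_n=\frac{\rho\,\|f-g\|_n}{\|f\|_n\|g\|_n}\le\frac{\|f-g\|_n}{\rho}. \tag{2.2}$$

Let $U_0=\{0\}$. For $k\ge1$, cover $\{g\in\mathcal G:\|g\|_n\le2^k\rho\}$ by $N_n(2^{-k}\delta,2^k\rho)$ balls of radius $2^{-k}\delta$. Choose one $f\in\mathcal F$ in each ball that meets $\mathcal F$, and let $U_k$ consist of $0$ and the corresponding points $f^*$. Then

$$\text{every } g^*,\ g\in\mathcal F,\ \text{ is at distance at most } 2^{-k} \text{ from } U_k. \tag{2.3}$$

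Indeed, if $\|g\|_n\ge2^k\rho$, then $\|g^*\|_n\le2^{-k}$. Otherwise $k\ge 1$ and $g$ shares a ball with a chosen $f$, so that $\|f^*-g^*\|_n\le2\cdot2^{-k}\delta/\rho\le2^{-k}$.

Define levels $a_k=\frac12\rho\,(1-(\tau/2)^k)$, $k\ge0$, and suppose that $\hat g_n\in\mathcal F$. By (1.1), $(\epsilon,\hat g_n^*)_n\ge\frac12\rho$. By (2.3) and Cauchy–Schwarz, $U_k$ contains a point $u$ with $(\epsilon,u)_n\ge\frac12\rho-2^{-k}\|\epsilon\|_n$. As $\tau>1$, this exceeds $a_k$ when $k$ is large.

Take the *first* $k$ for which some $u\in U_k$ has $(\epsilon,u)_n>a_k$. Since $a_k\ge0$, we have $u\ne0$, and hence $k\ge1$. Let $u'$ be the point of $U_{k-1}$ nearest to $u$, with ties broken by a fixed rule. Then $\|u-u'\|_n\le2^{1-k}$ by (2.3), and the minimality of $k$ gives

$$(\epsilon,u-u')_n>a_k-a_{k-1}=2^{1-k}c\,\tau^k\rho .$$

For each fixed $k\ge1$ and $u\in U_k\setminus\{0\}$, this event has probability at most $\psi(c\,\tau^k\sqrt n\,\rho)$, by (1.2). Summing over $k$ and $u$ proves (2.1). □

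It remains to bound $\psi$ and sum the series. For finite-dimensional models, a moment inequality suffices (cf. WHITTLE (1960); for the method of proof, see LEDOUX AND TALAGRAND (1991)).

**LEMMA 2.2:** *If $p\ge1$ and $\mathbb E|\epsilon_1|^{2p}<\infty$, then $\psi(a)\le Ca^{-2p}$ for some constant $C$.*

**PROOF:** Let $\xi_i=\epsilon_i-\epsilon_i'$, where $\epsilon'$ is an independent copy of $\epsilon$. Let the $Z_i$ be i.i.d. standard normal and independent of $(\epsilon,\epsilon')$, and put $\mu=\mathbb E|Z_1|$. The sum $\sum b_i\xi_i|Z_i|$ has conditional mean $\mu\sum b_i\epsilon_i$ given $\epsilon$. It has the same law as $\sum b_i\xi_iZ_i$, because the $\xi_i$ are symmetric. For $\sum b_i^2\le1$, two applications of Jensen's inequality thus give

$$\mu^{2p}\,\mathbb E\Big|\sum b_i\epsilon_i\Big|^{2p}\le\mathbb E\Big|\sum b_i\xi_iZ_i\Big|^{2p}=\mathbb E|Z_1|^{2p}\,\mathbb E\Big(\sum b_i^2\xi_i^2\Big)^p\le\mathbb E|Z_1|^{2p}\,\mathbb E|\xi_1|^{2p}.$$

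Now apply Markov's inequality. □

**THEOREM 2.3** (VAN DE GEER (1986), Theorem 2.2)**:** *Assume that*

$$N_n(\delta,2^j\delta)\le A2^{jr}\qquad\text{whenever } j\ge j_0,\ n\ge n_0,\ \delta\le\delta_0,$$

*and that $\mathbb E|\epsilon_1|^{2p}<\infty$, where $p>r\ge0$. Then there are constants $A',L',n_0'$ such that*

$$\mathbb P(\|\hat g_n-g_0\|_n\ge Ln^{-1/2})\le A'L^{-(2p-r)}\qquad\text{for } L\ge L',\ n\ge n_0'.$$

*In particular, $\|\hat g_n-g_0\|_n=\mathcal O_P(n^{-1/2})$.*

**PROOF:** The variance is finite, so a value $p<1$ may be replaced by $p=1$, which only strengthens the conclusion. Rounding $L$ down to a power of two affects only the constants, so let $L=2^l$ with $l\ge\max(j_0,1)$. Take $\delta=n^{-1/2}$, with $n\ge n_0$ so large that $\delta\le\delta_0$. Since $p>r$, there is a $\tau\in(1,2)$ with $\tau^{2p}>4^r$. By the hypothesis with $j=l+2k$ and Lemma 2.2, the series in (2.1) is at most

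$$\sum_{k=1}^\infty AL^r4^{kr}\,C(c\,\tau^kL)^{-2p}=ACc^{-2p}\,L^{-(2p-r)}\sum_{k=1}^\infty\Big(\frac{4^r}{\tau^{2p}}\Big)^k,$$

and the geometric series converges. □

For infinite-dimensional models we use a Gaussian bound on $\psi$.

**LEMMA 2.4:** *If $\beta>0$ and $\mathbb E\exp(\beta\epsilon_1^2)<\infty$, then $\psi(a)\le\exp(-\alpha a^2)$ for some $\alpha>0$.*

**PROOF:** Put $K=\mathbb E[\epsilon_1^2\exp(\beta\epsilon_1^2/2)]<\infty$ and $\Lambda=K+1/(2\beta)$. From $e^x\le1+x+x^2e^{|x|}$ and $|t\epsilon_1|\le t^2/(2\beta)+\beta\epsilon_1^2/2$, we get for all real $t$

$$\mathbb Ee^{t\epsilon_1}\le1+Kt^2e^{t^2/(2\beta)}\le e^{\Lambda t^2}.$$

By independence and Markov's inequality, $\psi(a)\le\exp(\Lambda t^2-ta)$ for $t>0$. The choice $t=a/(2\Lambda)$ gives $\alpha=1/(4\Lambda)$. □

**THEOREM 2.5** (VAN DE GEER (1986), Theorem 2.4)**:** *Assume that $0\le\nu<2$, that*

$$\log N_n(\delta,2^j\delta)\le M\delta^{-\nu}j\log2\qquad\text{whenever } j\ge j_0,\ n\ge n_0,\ \delta\le\delta_0,$$

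*and that $\mathbb E\exp(\beta\epsilon_1^2)<\infty$, where $\beta>0$. Then there are constants $M'>0$, $L'$, $n_0'$ such that*

$$\mathbb P\big(\|\hat g_n-g_0\|_n\ge Ln^{-1/(2+\nu)}\big)\le\exp\big(-M'L^2n^{\nu/(2+\nu)}\big)\qquad\text{for } L\ge L',\ n\ge n_0'.$$

**PROOF:** Again let $L=2^l$ with $l\ge\max(j_0,1)$; the rounding costs a factor $4$ in $M'$. Take $\delta=n^{-1/(2+\nu)}$, with $n\ge n_0$ so large that $\delta\le\delta_0$. Then $\delta^{-\nu}=n\delta^2=n^{\nu/(2+\nu)}\ge1$, and the hypothesis gives

$$\log N_n(2^{-k}\delta,2^{k+l}\delta)\le M(l+2k)2^{k\nu}\,n\delta^2,\qquad k\ge1. \tag{2.4}$$

Since $\nu<2$, there is a $\tau\in(1,2)$ with $\tau^2>2^\nu$. As $l+2k\le3Lk$, the right side of (2.4) is at most $M_1L\tau^{2k}n\delta^2$, where $M_1=3M\sup_k k(2^\nu/\tau^2)^k<\infty$. Put $z=\frac12\alpha c^2L^2n\delta^2$. By Lemma 2.4, for $L\ge2M_1/(\alpha c^2)$ the series in (2.1) is at most

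$$\sum_{k=1}^\infty\exp\big[(M_1L-\alpha c^2L^2)\tau^{2k}n\delta^2\big]\le\sum_{k=1}^\infty e^{-z\tau^{2k}}\le e^{-z}\sum_{k=1}^\infty e^{-kz(\tau^2-1)}.$$

The last sum is at most $1$ once $z(\tau^2-1)\ge\log2$. Because $n\delta^2\ge1$, this holds for all $L$ above a bound that does not depend on $n$. The probability is then at most $e^{-z}$, as required. □

Lemma 2.1 makes no use of independence, and it applies to any estimator in $\mathcal G$ that satisfies (1.1). The event bounded in its proof is a countable union of half-spaces in $\epsilon$. For a given design, all the bounds therefore hold in outer probability even if $\hat g_n$ is not measurable.

To see why the star-shaped hull cannot replace inversion, let $x_1,x_2,\dots$ be distinct, $g_0=0$, and $\mathcal G=\{0\}\cup\{2^i1_{\{x_i\}}:i\ge1\}$. At most $j+1$ of these functions have norm in $[\delta,2^j\delta]$. Hence $N_n(\delta,2^j\delta)\le j+2$, and the entropy conditions hold for every $r>0$ and for $\nu=0$. But the hull $\{tg:0\le t\le1,\ g\in\mathcal G\}$ contains $n-j$ orthogonal functions of norm $2^jn^{-1/2}$. For fixed $j\ge1$ its local covering number at $\delta=n^{-1/2}$ is thus unbounded in $n$, and both of these conditions fail.

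## 3. Applications

The proof of Theorem 2.5 uses only (2.4) and $n\delta^2\ge1$. For any $\delta$ with these two properties, it bounds $\mathbb P(\|\hat g_n-g_0\|_n\ge L\delta)$ by $\exp(-M'L^2n\delta^2)$ for $L\ge L'$. This gives directly the two further rates that VAN DE GEER (1986) obtains by adapting her proof. The errors are as in Lemma 2.4.

### 3.1. Polynomial covering numbers

Suppose that, for all $n$ and all $\eta\le1$, $\mathcal G$ can be covered by $A\eta^{-r}$ balls of radius $\eta$. Take $n\ge3$ and $n\delta^2=\log n$. The left side of (2.4) is at most $\log A+rk+\frac r2\log n$, so (2.4) holds with $\nu=0$. Hence $\|\hat g_n-g_0\|_n=\mathcal O_P(n^{-1/2}(\log n)^{1/2})$.

### 3.2. Fitting a step when there is none

**LEMMA 3.2.1:** *Let $x_1<\dots<x_n$, $g_0=0$ and $\mathcal G=\{a1_{(-\infty,\gamma]}:a,\gamma\in\mathbb R\}$. Then $N_n(\delta,2^j\delta)\le25\cdot8^j\log n$ for all $\delta>0$, $j\ge0$ and $n\ge3$.*

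**PROOF:** The functions to be covered are $tv_m$, where $|t|\le2^j\delta$ and $v_m=\sqrt{n/m}\,1_{(-\infty,x_m]}$, $1\le m\le n$. For $m\le m'$,

$$\|v_m-v_{m'}\|_n^2=2\big(1-\sqrt{m/m'}\big)\le\log m'-\log m .$$

So at most $1+4^{j+1}\log n$ of the unit vectors $v_m$ approximate all of them to within $2^{-j-1}$. Round $t$ to the nearest multiple of $\delta/2$, which leaves $2^{j+2}+1$ possible values. The total error is at most $\delta/2+\delta/4<\delta$, and the product of the two counts is at most $25\cdot8^j\log n$. □

For $n\ge16$, (2.4) therefore holds with $\nu=0$ and $n\delta^2=\log\log n$. The rate in this model is $\mathcal O_P(n^{-1/2}(\log\log n)^{1/2})$.
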